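\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{Which Spanning Subgraphs Appear at the Connectivity Threshold on Unbounded Domains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random geometric graphs sampled from a density proportional to $e^{-\psi(|x|)}$ on $\R^d$, where $\psi$ is regularly varying with exponent $v>1$. De Kergorlay found the order of the radius at which such a graph becomes connected. We show that this transition produces much more than connectivity. With high probability, every spanning graph with small treewidth, many vertices of minimum degree and maximum degree at most $(\log n)^\alpha$ appears at exactly the radius at which the minimum degree first allows it, provided that $\alpha<(d-1)\min\{1/v,\,2/\sqrt3-1\}$. This exponent is optimal. We obtain hitting radius theorems and limit laws for Hamilton cycles, their powers and clique factors, as well as the sharp threshold for containing all spanning trees of maximum degree at most $\Delta$, for every $\Delta=n^{o(1)}$. We also prove a concentration result for the sample in the $\infty$-Wasserstein distance, with the optimal constant.
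\end{abstract}

\section{Introduction}

This work asks how well connected a random geometric graph on $\R^d$ is once it is connected, and how closely its vertices then follow the sampling measure. Both questions arise when such graphs are used for learning tasks like spectral clustering. On an unbounded domain, the answers depend on the tail of the density.

Let $\Pn$ be a Poisson sample of expected size $n$ from a density $q(x)=Ce^{-\psi(|x|)}$ with superexponential decay, and put
\[
\tau_n:=\frac{\log\log n}{\psi'(\psi^\leftarrow(\log n))}.
\]
De Kergorlay \cite[Theorem 4.3]{K} showed that, with high probability, the graph with radius $r_n$ is disconnected if $r_n=o(\tau_n)$. If $r_n=\omega(\tau_n)$, it is connected, and the numbers of points in small cubes are concentrated throughout a large ball. The regime $r_n=\Theta(\tau_n)$ was left open there.

We describe this regime. The transition takes place at $(d-1)\tau_n$, and our main result replaces connectivity by a much stronger conclusion. Connectivity provides one spanning tree. We show that, at the very radius at which its last isolated vertex disappears, the graph contains \emph{every} spanning tree with many leaves and maximum degree at most $(\log n)^{(d-1)/v-\eps}$. When its minimum degree reaches $2$ it is Hamiltonian. When its minimum degree reaches $6$ it contains every spanning planar graph of bounded degree. These are instances of a single embedding theorem, and for graphs of small treewidth we find the exact exponent of the degree at which that theorem stops being true.

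\section{Connectivity and Spanning Subgraphs of Geometric Graphs}

For Gaussian samples, Penrose \cite{P98} proved a Gumbel limit for the connectivity radius and for the largest nearest neighbour distance; see also \cite{P03,BBSW}. Hsing and Rootz\'en \cite{HR} treated a wide class of densities in the plane. Gupta and Iyer \cite{GI} found the limit law of the largest nearest neighbour distance for $\psi(z)=\lambda z^v$ in all dimensions $d\ge2$. Owada and Adler \cite{OA} showed that the union of the balls around the sample is contractible when $r_n=\omega(\tau_n)$. Our computation of the minimum degree thresholds extends those in \cite{P98,GI}, and serves to locate the radii in our main results. These papers do not consider prescribed spanning subgraphs.

Such questions have been studied for uniform points in a cube. There, the minimum degree determines the radius at which the graph becomes $k$-connected \cite{P99} or Hamiltonian \cite{BBKMW,MPW}. It does not determine the radius at which trees of bounded degree appear. A balanced binary tree has logarithmic diameter and needs a radius of order $1/\log n$, far above the connectivity radius. The sharp threshold was found for balanced trees by Espuny D\'iaz, Lichev, Mitsche and Wesolek \cite{ELMW}, and for all trees of bounded degree by Anastos, Diskin, Ignasiak, Lichev and Sha \cite{ADILS}, whose method also applies to other graphs with small separators. Our results show that this gap between connectivity and spanning trees closes under superexponential decay.

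We borrow two ideas from the bounded setting. One is to divide the domain into cells that span cliques, treating the few poorly connected points separately, as in \cite{BBKMW,MPW}. The other is to cut the graph to be embedded into pieces, keep the cut near the centre and spread the pieces outwards, as in \cite{ELMW,ADILS}; the obstruction given by the diameter also comes from these papers. The new difficulty on $\R^d$ is that the cliques to be filled range in size from $n^{1-o(1)}$ down to a single point, which may have no neighbour to spare. Lemma~\ref{lem:embed} is designed for this situation.

Finally, consistency proofs for spectral clustering on bounded domains \cite{GS18} use bounds on the $\infty$-Wasserstein distance between the sample and its law \cite{GS15}. That distance is infinite on $\R^d$, and the cube estimates of \cite{K} were proposed as a substitute. We show that a bound in the distance itself holds after truncating the law, and we determine its constant.

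\begin{table}[ht]
\caption{Notation}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
$\Pn$, $N$ & the sample and its cardinality\\
$v>1$ & exponent of regular variation of $\psi$\\
$b_n$, $\tau_n$ & $\psi'(\psi^\leftarrow(\log n))$ and $(\log\log n)/b_n$\\
$\delta(H)$ & minimum degree of a graph $H$\\
$\rho_k$ & first radius at which all degrees are at least $k$\\
$\rho(H)$ & first radius at which a copy of $H$ appears\\
w.h.p. & with probability tending to $1$ as $n\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting}

\subsection{Random geometric graphs}
Fix $d\ge2$ and a probability measure $\nu$ on $\R^d$ with density $q$. Let $\Pn$ be a Poisson process with intensity $n\nu$, and let $N:=|\Pn|$. The graph $G(\Pn,r)$ joins the points at distance at most $r$. Using a strict inequality, as in \cite{K}, almost surely gives the same graph at any given radius.

\begin{defn}
Let $\rho_k$ be the least $r$ such that $G(\Pn,r)$ has minimum degree at least $k$. For a graph $H$ on $N$ vertices, the \textbf{hitting radius} $\rho(H)$ is the least $r$ such that $G(\Pn,r)$ contains $H$, that is, has a subgraph isomorphic to $H$.
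\end{defn}

A copy of $H$ uses every vertex, so $\rho(H)\ge\rho_{\delta(H)}$.

\subsection{Sampling densities}
Throughout, $q$ belongs to the class considered in the proof of \cite[Theorem 4.3]{K}.

\begin{defn}
The density $q$ has \textbf{superexponential decay} if $q(x)=Ce^{-\psi(|x|)}$, where $\psi\in C^2[0,\infty)$, the derivative $\psi'$ is eventually monotone, and there is $v>1$ such that $\psi(tz)/\psi(z)\to t^v$ as $z\to\infty$, for every $t>0$.
\end{defn}

By the monotone density theorem \cite[Theorem 1.7.2]{BGT}, $z\psi'(z)\sim v\psi(z)$. Thus $\psi'$ is eventually positive and nondecreasing, and $\psi$ has an inverse $\psi^\leftarrow$ near infinity. By the uniform convergence theorem \cite[Theorem 1.5.2]{BGT},
\begin{equation}\label{eq:uct}
\psi'(tz)/\psi'(z)\to t^{v-1}\quad\text{uniformly for }0\le t\le3 .
\end{equation}
We set $b_n:=\psi'(\psi^\leftarrow(\log n))$ and $R_n:=\psi^\leftarrow(\log(Cnb_n^{-d}))$, so that $nq(x)=b_n^d$ when $|x|=R_n$. For the standard Gaussian, $v=2$ and $b_n=\sqrt{2\log n}$.

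\subsection{Graphs with small separators}
We use one property of treewidth \cite{RS}. In a graph of treewidth at most $t$, and in each of its subgraphs, one can delete at most $t+1$ vertices so that every remaining component has at most half of the vertices. Trees have treewidth $1$, and planar graphs on $N$ vertices have treewidth $O(\sqrt N)$ \cite{AST}.

\begin{defn}
A graph has \textbf{cutwidth} at most $w$ if its vertices can be ordered so that at most $w$ edges leave each initial segment.
\end{defn}

A graph on $N$ vertices with treewidth at most $t$ and maximum degree at most $\Delta$ satisfies
\begin{equation}\label{eq:cut}
\text{cutwidth}\le(t+1)\Delta\log_2N .
\end{equation}
Indeed, list the deleted vertices first and then the components one after another, ordering each recursively. An edge leaving an initial segment either meets a deleted vertex or lies in the one component which that segment splits.

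\section{Outline of the results}

Our main theorem holds simultaneously for all the graphs in its statement, so they may be chosen after seeing the sample. Put
\[
\kappa_*:=\Big(\frac2{\sqrt3}-1\Big)(d-1).
\]

\begin{thm}[Spanning subgraphs at the threshold]\label{thm:main}
Let $\alpha,\kappa,\gamma,\zeta$ be positive constants such that
\[
\kappa<\kappa_*,\qquad \alpha+\kappa<d-1,\qquad \gamma+\frac{\alpha v}{d-1}<\zeta<1 .
\]
Then w.h.p., for every integer $1\le k\le(\log n)^\kappa$, the graph $G(\Pn,\rho_k)$ contains every graph on $N$ vertices that has maximum degree at most $(\log n)^\alpha$, treewidth at most $n^\gamma$, and at least $n^\zeta$ vertices of degree at most $k$.
\end{thm}

At least half of the vertices of a tree have degree at most $2$, and at least a seventh of the vertices of a planar graph have degree at most $6$. Taking $\kappa$ small therefore gives the following.

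\begin{corollary}\label{cor:examples}
Each of the following holds w.h.p.
\begin{itemize}
\item If $\alpha<(d-1)/v$, then $G(\Pn,\rho_2)$ contains all trees on $N$ vertices with maximum degree at most $(\log n)^\alpha$. Those with at least $N/\log N$ leaves are already contained in $G(\Pn,\rho_1)$.
\item If $\alpha<(d-1)/(2v)$, then $G(\Pn,\rho_6)$ contains all planar graphs on $N$ vertices with maximum degree at most $(\log n)^\alpha$.
\item For fixed $m\ge1$, the $m$-th power of a Hamilton cycle has hitting radius $\rho_{2m}$. If $m+1$ divides $N$, a partition into cliques of size $m+1$ has hitting radius $\rho_m$.
\end{itemize}
\end{corollary}

Some condition on separators is necessary. If $r_n\to0$, deleting the $o(N)$ points within distance $r_n$ of a hyperplane through the origin cuts the graph into two nearly equal parts, so it has no spanning expander. For graphs of small treewidth, our condition on the degrees is optimal.

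\begin{thm}[The optimal exponent]\label{thm:exponent}
Let $\mathcal H_\alpha$ be the family of graphs on $N$ vertices with no isolated vertex, with maximum degree and treewidth at most $(\log n)^\alpha$, and with at least $N/\log N$ vertices of minimum degree. Let
\[
\alpha_*:=(d-1)\min\Big\{\frac1v,\ \frac2{\sqrt3}-1\Big\}.
\]
Then
\[
\lim_{n\to\infty}\PP\big(\rho(H)=\rho_{\delta(H)}\text{ for all }H\in\mathcal H_\alpha\big)=
\begin{cases}1&\text{if }0<\alpha<\alpha_*,\\0&\text{if }\alpha>\alpha_*.\end{cases}
\]
The same holds if the bound on the treewidth is replaced by any larger bound of the form $n^{o(1)}$.
\end{thm}

For larger degrees we find the thresholds to first order. Let $T_n(\Delta)$ be the maximum of $\rho(H)$ over all trees on $N$ vertices with maximum degree at most $\Delta$. Let $T_n(\Delta,t)$ be the maximum over all graphs on $N$ vertices with maximum degree at most $\Delta$ and treewidth at most $t$.

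\begin{thm}[Beyond the threshold]\label{thm:beyond}
Let $2\le\Delta_n\le t_n=n^{o(1)}$ be integers. Then, in probability,
\begin{align*}
\frac{b_nT_n(\Delta_n)}{\max\{(d-1)\log\log n,\ v\log\Delta_n\}}&\to1,\\
\frac{b_nT_n(\Delta_n,t_n)}{\max\{(d-1)\log\log n+\log\Delta_n,\ v\log\Delta_n\}}&\to1 .
\end{align*}
\end{thm}

The next result locates the radii $\rho_k$. Write $\lambda_{n,k}:=(d-1)\log\log n+\log k$, and let $\sigma_d$ be the area of the unit sphere of $\R^d$.

\begin{thm}[Location of the threshold]\label{thm:location}
Fix $K>0$.
\begin{itemize}
\item W.h.p., for all $1\le k\le(\log n)^K$, the graph $G(\Pn,\rho_k)$ is $k$-connected and $b_n\rho_k=(1+o(1))\lambda_{n,k}$, uniformly in $k$.
\item Suppose in addition that
\begin{equation}\label{eq:second}
(1/\psi')'(z)=o\big((\log z)^{-2}\big)\quad\text{as }z\to\infty .
\end{equation}
Then for every sequence $1\le k=k_n\le(\log n)^K$ and every $t\in\R$,
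\[
\PP\Big(b_n\rho_k\le\lambda_{n,k}-\frac{d-1}2\log\lambda_{n,k}+t\Big)\to
\exp\Big(-\frac{\sigma_d\,v^{d-1}}{(2\pi)^{(d-1)/2}}\,e^{-t}\Big).
\]
\end{itemize}
\end{thm}

In particular, the conditions $r_n=o(\tau_n)$ and $r_n=\omega(\tau_n)$ in the connectivity statements of \cite{K} can be replaced by $r_n\le(d-1-\eps)\tau_n$ and $r_n\ge(d-1+\eps)\tau_n$. Under the latter condition, all the graphs of Corollary~\ref{cor:examples} are present w.h.p.

Condition \eqref{eq:second} holds for $\psi(z)=\lambda z^v$, and is used only for the limit law. For $k=1$ and such $\psi$, that law is due to \cite{P98,HR,GI}. Theorem~\ref{thm:main} turns it into a limit law for spanning subgraphs. For instance, take the standard Gaussian in the plane and
\[
r_n\sqrt{2\log n}=\log\log n-\tfrac12\log\log\log n+t .
\]
Then the probability that $G(\Pn,r_n)$ is Hamiltonian tends to $\exp(-4\sqrt{2\pi}\,e^{-t})$.

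Our last result concerns concentration. Let $\nu_n$ be the uniform probability measure on $\Pn$, and let $\nu^R$ be $\nu$ conditioned on $B(0,R)$. Recall that $W_\infty$ is the infimum, over all couplings of two measures, of the essential supremum of the distance between the coupled points.

\begin{thm}[Concentration]\label{thm:transport}
In probability,
\[
\frac{W_\infty(\nu_n,\nu^{R_n})}{\tau_n}\to d-1
\qquad\text{and}\qquad
\frac{\inf_{R>0}W_\infty(\nu_n,\nu^{R})}{\tau_n}\to d-1 .
\]
The first limit is achieved by a coupling which, w.h.p., moves all but at most $(\log n)^{d-1+o(1)}$ sample points by at most $4/b_n$.
\end{thm}

This complements the cube estimates of \cite{K} and does not formally contain them. It accounts for every sample point, and it shows that a transport bound $o(r_n)$, of the kind used in \cite{GS18}, holds if and only if $r_n=\omega(\tau_n)$.

\section{Embedding Along Chains of Cliques}

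Our strategy is to partition the geometric graph into chains of cliques that meet at the origin, and to embed one piece of $H$ in each chain. This section contains the deterministic part of the argument.

\begin{defn}
A \textbf{chain} of length $\ell\ge1$ in a graph is a sequence of disjoint nonempty vertex sets $C_0,\dots,C_\ell$ such that each $C_j\cup C_{j+1}$ is a clique. We write $c_j:=|C_j|$ and $m_j:=c_j+\dots+c_\ell$. A \textbf{star decomposition} is a family of chains whose sets partition the vertices, and whose sets $C_0$ together form a clique.
\end{defn}

\begin{lemma}\label{lem:embed}
Let $Q\ge10$, $\Delta\ge2$ and $w,J,k\ge1$ be integers. Let $G$ be a graph on $N$ vertices with a star decomposition in which every chain has length $\ell\le J$ and $c_0\ge N/Q$. Suppose that, in every chain, each index $1\le j<\ell$ satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $c_j\ge\Delta c_{j+1}$;
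\item[(b)] $j=\ell-1$, $c_\ell=1$ and $c_j\ge k$;
\item[(c)] $c_j\ge Q^3w\Delta^{J-j}$ and $m_{j+1}\le Qc_j$.
\end{itemize}
Then $G$ contains every graph $H$ on $N$ vertices that has maximum degree at most $\Delta$, cutwidth at most $w$, and at least $Q^5w\Delta^J$ vertices of degree at most $k$.
\end{lemma}

\begin{proof}
Fix an ordering of $H$ that witnesses the bound on its cutwidth. Call a vertex \emph{low} if its degree is at most $k$. Note that there are at most $Q$ chains.

\medskip\noindent\emph{Step 1: cutting $H$ into pieces.}
Let $z:=20Q^2w\Delta^J$. Cut the ordering into consecutive blocks, closing a block as soon as it has $\lceil N/Q\rceil$ vertices or $z$ low vertices. At most $Q+1$ blocks have fewer than $z$ low vertices. Since $(2Q+1)z\le Q^5w\Delta^J$, at least $Q$ blocks have $z$ low vertices. Give one such block to each chain. Then distribute the remaining vertices in consecutive runs, so that each chain receives a \emph{piece} with exactly $m_0$ vertices. This is possible because $m_0\ge\lceil N/Q\rceil$.

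Fix a chain and its piece $X$, which is a union of at most $Q+2$ intervals of the ordering. Close up the order on $X$ into a cycle. Every arc of this cycle, including $X$ itself, is a union of at most $Q+3$ intervals. Hence at most $2(Q+3)w\le3Qw$ edges of $H$ leave any arc. For $U\subset X$, let $U^{+i}$ be the set of vertices within distance $i$ of $U$ in the induced graph $H[X]$. As $1+\Delta+\dots+\Delta^{i-1}\le\Delta^i$, every arc $P$ satisfies
\begin{equation}\label{eq:arc}
|P^{+i}\setminus P|\le3Qw\Delta^i .
\end{equation}
Let $S$ be the set of vertices of $X$ with a neighbour outside $X$, and put $B:=S^{+(J-1)}$. In the same way, and using $N\ge Q^5w\Delta^J$,
\begin{equation}\label{eq:bad}
|B|\le3Qw\Delta^J\le N/Q\le c_0 .
\end{equation}

\medskip\noindent\emph{Step 2: choosing a starting vertex.}
Call $u\in X$ \emph{exceptional} if some arc $P$ starting at $u$ has $|P\cap B|>|P|/(3Q)$. Write out the cycle twice in a row. Take the first exceptional vertex of the first copy together with such an arc, then the next exceptional vertex of the first copy beyond that arc, and so on. The chosen arcs are disjoint in the doubled list, and they cover the exceptional vertices of the first copy. The number of exceptional vertices is therefore at most
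\[
3Q\cdot2|B|\le18Q^2w\Delta^J<z .
\]
So $X$ contains a low vertex $u$ that is not exceptional. The arc $\{u\}$ shows that $u\notin B$.

\medskip\noindent\emph{Step 3: filling the chain from its far end.}
Put $U_{\ell+1}=P_{\ell+1}=\emptyset$. For $j=\ell,\dots,1$, we choose an arc $P_j\supset P_{j+1}$ starting at $u$ such that
\[
U_j:=U_{j+1}^{+1}\cup(P_j\setminus B)
\]
has exactly $m_j$ elements. As the arc grows from $P_{j+1}$ to $X$, the size of this set increases in steps of at most one. It starts at $|U_{j+1}^{+1}|$, and by \eqref{eq:bad} it ends at a value at least $m_0-c_0\ge m_j$. So $P_j$ can be chosen provided that
\begin{equation}\label{eq:room}
|U_{j+1}^{+1}\setminus U_{j+1}|\le c_j .
\end{equation}
This is trivial for $j=\ell$. Let $j<\ell$.

In case (a), only the $c_{j+1}$ vertices of $U_{j+1}\setminus U_{j+2}$ can have neighbours in $X\setminus U_{j+1}$, which gives \eqref{eq:room}. In case (b), we have $U_\ell=\{u\}$, and $u$ has at most $k$ neighbours.

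In case (c), the recursion gives $U_{j+1}^{+1}\subset\bigcup_{i>j}P_i^{+(i-j)}$. Since $P_{j+1}\setminus B\subset U_{j+1}$ and the arcs are nested,
\[
U_{j+1}^{+1}\setminus U_{j+1}\subset(P_{j+1}\cap B)\cup\bigcup_{i=j+1}^{\ell}\big(P_i^{+(i-j)}\setminus P_i\big).
\]
As $u$ is not exceptional,
\[
|P_{j+1}\cap B|\le\frac{|P_{j+1}\setminus B|}{3Q-1}\le\frac{m_{j+1}}{3Q-1}\le\frac{c_j}2 .
\]
By \eqref{eq:arc}, the union over $i$ has at most $6Qw\Delta^{J-j}\le c_j/2$ elements. This proves \eqref{eq:room}.

\medskip\noindent\emph{Step 4: the embedding.}
Put $U_0:=X$ and map $U_j\setminus U_{j+1}$ bijectively onto $C_j$, for $0\le j\le\ell$. Do this for every piece. Because $U_{j+1}^{+1}\subset U_j$, the ends of an edge inside a piece are sent to the same set or to consecutive sets of its chain. Every vertex of $U_1$ is within distance $J-1$ of $X\setminus B$ in $H[X]$, so $U_1\cap S=\emptyset$. Hence the ends of an edge between two pieces are sent to the clique formed by the sets $C_0$. All edges of $H$ are thus mapped to edges of $G$.
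\end{proof}

\section{Superexponential Densities}

From now on $a:=d-1$, $L:=\log\log n$ and $b:=b_n$.

\subsection{Rescaling and cells}
By regular variation, $\log b=O(L)$. Hence $\psi(R_n)=\log n+O(L)$, $R_n\sim\psi^\leftarrow(\log n)$ and
\[
\Lambda:=bR_n\sim v\log n .
\]
We work with the rescaled process $\X:=b\Pn$. Its intensity measure $\mu$ has density $f(|x|)$, where $f(t):=\exp(\psi(R_n)-\psi(t/b))$. The \emph{height} of a point $x$ is $h(x):=|x|-\Lambda$. We have $f(\Lambda)=1$ and, by \eqref{eq:uct},
\begin{equation}\label{eq:slope}
-(\log f)'(t\Lambda)=t^{v-1}+o(1)\quad\text{uniformly for }0\le t\le3 .
\end{equation}
For all $t\ge1$ the left side is at least $1-o(1)$, by the monotonicity of $\psi'$. Integration gives the uniform estimates
\begin{equation}\label{eq:f}
f(t\Lambda)=n^{1-t^v+o(1)}\quad(0\le t\le1),\qquad f(\Lambda+y)=e^{-(1+o(1))y}\quad(y=o(\Lambda)).
\end{equation}
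Since $\psi$ is continuous and eventually increasing, we also have
\begin{equation}\label{eq:mono}
f(t')=O(f(t))\quad\text{uniformly for }t'\ge t\ge0 .
\end{equation}

Partition the unit sphere into $\Theta(\Lambda^a)$ sets of diameter at most $1/\Lambda$ and area $\Theta(\Lambda^{-a})$, for instance the Voronoi regions of a maximal $1/(2\Lambda)$-separated set. These sets generate \emph{cones} that partition $\R^d\setminus\{0\}$. If $x,y$ lie in the same cone and have norm at most $2\Lambda$, then
\begin{equation}\label{eq:cone}
|x-y|\le\big||x|-|y|\big|+2 .
\end{equation}
For a cone $A$ and an integer $i\ge1$, define the \emph{cell}
\[
A_i:=\{x\in A:\ i\le|x|<i+1\},
\]
and call $i-\Lambda$ its height. The \emph{core} is the open ball $B(0,1)$. It has mass $\Theta(nb^{-d})=ne^{-O(L)}$, while
\begin{equation}\label{eq:mass}
\mu(A_i)=\Theta\big((i/\Lambda)^af(i)\big)\qquad(1\le i\le2\Lambda).
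\end{equation}
Cells with $i<\Lambda/2$ have mass at least $n^{1/2}$ for large $n$, by \eqref{eq:f}. Together with \eqref{eq:f} and \eqref{eq:mono} for the other cells, this shows that for $0\le y=o(\Lambda)$,
\begin{equation}\label{eq:deep}
\text{every cell of height at most $-y$ has mass }\Omega\big(e^{(1-o(1))y}\big).
\end{equation}
Call a cell \emph{inner} if its height is at most $-\sqrt L$. A point of $\X$ is \emph{outer} if it lies neither in the core nor in an inner cell. Given a small constant $\eps>0$, a \emph{peak} is a point of $\X$ of height at least $(a-\eps)L$.

We use the Chernoff bound $\PP(|Z-m|\ge\eta m)\le2e^{-\eta^2m/3}$, valid for a Poisson variable $Z$ of mean $m$ and $0<\eta\le1$ (see \cite[Lemma 1.2]{P03}).

\begin{lemma}\label{lem:good}
Fix $0<\eps<1/10$. The following statements hold w.h.p.
\begin{itemize}
\item[(i)] $|N-n|\le n^{2/3}$, and the number of points in the core and in each inner cell is within a factor $2$ of its mass.
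\item[(ii)] The largest height of a point of $\X$ is $(a+o(1))L$.
\item[(iii)] Every cell that is not inner contains at most $e^{2\sqrt L}$ points.
\item[(iv)] If $x$ is a peak, then every other point of $\X$ within distance $L^2$ of $x$ has height at most $2\eps L$.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $y>0$, \eqref{eq:slope} and the sentence following it give
\[
\mu\{h\ge yL\}=e^{(a-y+o(1))L},
\]
which proves (ii). There are $e^{O(L)}$ cells with $i\le2\Lambda$. For large $n$, inner cells have mass at least $e^{\sqrt L/2}$, and the others have mass at most $e^{2\sqrt L}/2$. The Chernoff bound and a union bound give (i) and (iii). By the Mecke formula, the expected number of pairs violating (iv) is at most $e^{(\eps+o(1))L}\cdot O(L^{2d})\,e^{-(2\eps-o(1))L}=o(1)$.
\end{proof}

In the remaining proofs we work on these events, with $n$ large.

\subsection{The minimum degree}

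\begin{lemma}\label{lem:nn}
Fix $K>0$. W.h.p., uniformly for $1\le k\le e^{KL}$,
\begin{itemize}
\item[(i)] every $x\in\X$ has $k$ other points within distance $\max\{h(x),0\}+\log k+o(L)$;
\item[(ii)] $b\rho_k=aL+\log k+o(L)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Move from $x$ towards the origin by $\max\{h(x),0\}+\log k+\eta L$, stopping at the origin if it is reached. We arrive in the core or in a cell of height at most $-\log k-\eta L$. This region has diameter at most $3$, and it contains more than $k$ points by \eqref{eq:deep} and Lemma~\ref{lem:good}(i). This proves (i), and the upper bound in (ii) follows from Lemma~\ref{lem:good}(ii).

For the lower bound, let $x$ be the highest point of $\X$. Suppose first that $k\ge e^{\eta L}$. The ball of radius $aL+\log k-\eta L$ around $x$ meets $O(L^d)$ cells, all of height at least $-\log k+\eta L/2$. Each contains at most $\max\{ke^{-\eta L/3},e^{2\sqrt L}\}$ points, so the ball contains fewer than $k$ points. If $k<e^{\eta L}$, then Lemma~\ref{lem:good}(iv) with $\eps=\eta$ gives
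\[
b\rho_k\ge b\rho_1\ge(a-3\eta)L\ge aL+\log k-4\eta L .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:location}]
The estimate for $\rho_k$ is Lemma~\ref{lem:nn}(ii). To prove $k$-connectivity, fix a small $\eps$, let $r:=b\rho_k$ and $s:=\lfloor r\rfloor-3$, and delete fewer than $k$ vertices of $G(\X,r)$. A surviving peak has a surviving neighbour, which is not a peak by Lemma~\ref{lem:good}(iv). Now consider a point of $A_i$ that is not a peak. By \eqref{eq:cone}, it is adjacent to all points of $A_{i-s}$, a cell of height at most $-\log k-\eps L/2$; if $i\le s$, it is adjacent to all points of the core instead. Either region contains a surviving point. Repeating this step connects every surviving vertex to the core, which spans a clique.

Now assume \eqref{eq:second}. If $y=O(L)$, then $R_n+y/b$ is within $O(L/b)$ of $\psi^\leftarrow(\log n)$, and $\log\psi^\leftarrow(\log n)\sim L/v$. The mean value theorem gives $b/\psi'(R_n+y/b)=1+o(1/L)$, whence
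\begin{equation}\label{eq:exact}
f(\Lambda+y)=(1+o(1))e^{-y}\quad\text{uniformly for }y=O(L).
\end{equation}
Let $r:=\lambda_{n,k}-\frac a2\log\lambda_{n,k}+t$. With $\omega_a=\pi^{a/2}/\Gamma(1+a/2)$, dominated convergence gives
\[
V(r):=\int_{|y|\le r}e^{-y_1}\,dy=\omega_ae^r\int_0^{2r}\big(u(2r-u)\big)^{a/2}e^{-u}\,du\sim(2\pi r)^{a/2}e^r .
\]

By Lemma~\ref{lem:nn}(i), w.h.p.\ only peaks can have degree less than $k$ in $G(\X,r)$. Also w.h.p., all peaks lie in $E:=\{x:|h(x)-aL|\le\eps L\}$ and are more than $2r$ apart. Conditionally on such a set of peaks, their degrees are independent Poisson variables with means
\[
m(x):=\mu\big(B(x,r)\cap\{h<(a-\eps)L\}\big)=(1+o(1))e^{-h(x)}V(r).
\]
Here we used \eqref{eq:exact}, the expansion $h(x+y)=h(x)+y\cdot x/|x|+o(1)$ for $|y|\le r$, and the fact that the region $y_1\ge-3\eps L$ contributes $o(V(r))$ to $V(r)$. Put $p(x):=\PP(\mathrm{Po}(m(x))<k)$. Then
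\[
\PP(b\rho_k\le r)=\mathbb E\prod_{x\in\X\cap E}(1-p(x))+o(1)=\exp\Big(-\int_Ep\,d\mu\Big)+o(1).
\]
In the integral, use polar coordinates and substitute $u=e^{-h(x)}V(r)$. The measure becomes $(1+o(1))\sigma_d\Lambda^aV(r)^{-1}du$, and the limits of integration are $o(k)$ and $\omega(k)$. The function $u\mapsto\PP(\mathrm{Po}(u)<k)$ is the tail of a Gamma variable with mean $k$ and second moment at most $2k^2$. Therefore
\[
\int_Ep\,d\mu\sim\frac{k\sigma_d\Lambda^a}{V(r)}\to\frac{\sigma_dv^a}{(2\pi)^{a/2}}\,e^{-t}.\qedhere
\]
\end{proof}

\subsection{Construction of the chains}
The next proposition contains the embedding statements of Theorems~\ref{thm:main} and~\ref{thm:beyond}.

\begin{prop}\label{prop:star}
Fix $\theta,\gamma,\zeta>0$ with $\gamma+\theta<\zeta<1$. Let the radius $r$ and the integers $k\ge1$ and $\Delta\ge2$ satisfy $v\log\Delta\le\theta r$, together with one of the following conditions.
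\begin{itemize}
\item[(I)] $r=b\rho_k$, $k\le e^{\kappa L}$ and $\Delta\le e^{\alpha L}$, for fixed $\alpha,\kappa>0$ with $\kappa<\kappa_*$ and $\alpha+\kappa<a$.
\item[(II)] $r=o(\log n)$ is deterministic and $r\ge(1+\eps)(aL+\log k)$, for a fixed $\eps>0$.
\end{itemize}
Then w.h.p., simultaneously for all such $k$ and $\Delta$, the graph $G(\X,r)$ contains every graph on $N$ vertices that has maximum degree at most $\Delta$, treewidth at most $n^\gamma$, and at least $n^\zeta$ vertices of degree at most $k$.
\end{prop}

\begin{proof}
The argument is deterministic on the events of Lemmas~\ref{lem:good} and~\ref{lem:nn}, and all estimates are uniform in $k$ and $\Delta$. In case (II) we may assume that $\eps<1/10$. In case (I) we choose $0<\eps<1/10$ such that
\begin{equation}\label{eq:eps}
a-3\eps>\frac{\sqrt3}2(a+\kappa),\qquad \alpha+\kappa+7\eps<a .
\end{equation}
The first inequality can be met because $\kappa<\kappa_*$. Put $s:=\lfloor r\rfloor-3$. The \emph{descent} from a cell $A_i$ is the sequence $A_i,A_{i-s},A_{i-2s},\dots$, continued while the index is positive, and followed by the core. By \eqref{eq:cone}, the points of $\X$ in two consecutive terms form a clique.

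\medskip\noindent\emph{Step 1: the peaks, in case (I) only.}
For a peak $x$, let $Y_x$ be the set of its $k$ nearest neighbours. These are adjacent to $x$, since $r=b\rho_k$. By Lemma~\ref{lem:good}(iv), the sets $\{x\}\cup Y_x$ are pairwise disjoint. Call their points \emph{reserved}.

Let $e:=x/|x|$, and for $y\in Y_x$ put $t(y):=y\cdot e-\Lambda$. Since $t(y)\ge h(x)-|x-y|$, Lemmas~\ref{lem:nn}(i) and~\ref{lem:good}(iv) give
\begin{equation}\label{eq:reserved}
-\log k-o(L)\le t(y)\le h(y)\le2\eps L .
\end{equation}
Hence $(x-y)\cdot e=h(x)-t(y)\ge p$, where $p:=(a-3\eps)L$. As $r\le(a+\kappa+o(1))L$, the first inequality in \eqref{eq:eps} yields
\[
|y-(x-pe)|^2=|y-x|^2-2p\,(x-y)\cdot e+p^2\le r^2-p^2\le r^2/4 .
\]
So $Y_x$ has diameter at most $r$, and $\{x\}\cup Y_x$ is a clique.

Next let $z_x:=(\Lambda-(a-6\eps)L)e$. By \eqref{eq:eps} and \eqref{eq:reserved}, every $y\in Y_x$ satisfies $0\le(y-z_x)\cdot e\le(a-4\eps)L$. The vectors $y-z_x$ and $y-x$ have the same component orthogonal to $e$, so
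\[
|y-z_x|^2\le r^2-(a-3\eps)^2L^2+(a-4\eps)^2L^2\le(r-3)^2 .
\]
Thus $Y_x$ forms a clique with the points of the cell containing $z_x$.

\medskip\noindent\emph{Step 2: the star decomposition.}
In case (II), no point is reserved. We consider three kinds of \emph{routes}.
\begin{enumerate}
\item For each inner cell $A_i$ such that $A_{i+s}$ is not inner, take the descent from $A_i$.
\item For each unreserved outer point $x\in A_i$, take $\{x\}$ followed by the descent from $A_{i-s}$.
\item In case (I), for each peak $x$, take $\{x\}$, then $Y_x$, then the descent from the cell containing $z_x$.
\end{enumerate}
Every inner cell lies on exactly one route of the first kind.

In case (I), the cells on routes of the second and third kinds have height at most $-\log k-\eps L/2$. This follows from Lemma~\ref{lem:nn}(ii) for the second kind, since $x$ is then not a peak, and from \eqref{eq:eps} for the third. In case (II), the cells on routes of the second kind have height at most $-(1+\eps)\log k-\eps L/2$, by Lemma~\ref{lem:good}(ii). In both cases these cells are inner, and by \eqref{eq:deep} each has
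\begin{equation}\label{eq:big}
\text{mass at least }ke^{\eps L/3}.
\end{equation}
By \eqref{eq:reserved}, an inner cell containing a reserved point has height at least $-\log k-o(L)$. It is therefore the first term of a route of the first kind, and it lies on no other route.

By Lemma~\ref{lem:good}(ii) and (iii), each cone contains at most $O(L)e^{2\sqrt L}$ outer points. So each cell lies on at most $e^{o(L)}$ routes, and there are $e^{O(L)}$ routes in all. Divide the unreserved points of each inner cell, and those of the core, as equally as possible among the routes passing through it. If the first term of a route is left empty because its points are reserved, delete that term.

Every share of the core has at least $ne^{-O(L)}$ points. Every share of a cell $A_i$ has at most $2\mu(A_i)$ points. If $A_i$ has no reserved point, each share also has at least $e^{-o(L)}\mu(A_i)$ points; rounding is harmless, because a cell on more than one route satisfies \eqref{eq:big}. Read from the core outwards, the routes now form a star decomposition of $G(\X,r)$.

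\medskip\noindent\emph{Step 3: the hypotheses of Lemma~\ref{lem:embed}.}
All chains have length at most $J:=\lceil\Lambda/s\rceil+2$. Take $Q:=\lceil e^{K'L}\rceil$ for a large constant $K'$, so that $c_0\ge N/Q$. By \eqref{eq:cut} we may take $w=n^{\gamma+o(1)}$. We have $\log\Delta\le\theta r/v$, $s\sim r=o(\log n)$ and $\Lambda\sim v\log n$, so
\[
Q^5w\Delta^J\le n^{\gamma+\theta+o(1)}\le n^\zeta .
\]

Fix a chain and an index $1\le j<\ell$. If $C_{j+1}$ is the singleton that starts a route of the second or third kind, then (b) holds, by \eqref{eq:big} or because $|Y_x|=k$. If $C_{j+1}=Y_x$, then $c_j\ge e^{(a-6\eps-o(1))L}\ge\Delta k$ by \eqref{eq:eps}, and (a) holds.

Otherwise $C_j$ and $C_{j+1}$ are shares of inner cells $A_i$ and $A_{i+s}$, where $j=\lceil i/s\rceil$ and $A_i$ has no reserved point. Write $i=t\Lambda$. If $t^{v-1}\ge\theta$, then \eqref{eq:slope} and \eqref{eq:mass} give
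\[
\frac{c_j}{c_{j+1}}\ge e^{-o(L)}\frac{f(i)}{f(i+s)}\ge e^{(\theta-o(1))r}\ge e^{\theta r/v}\ge\Delta,
\]
where we used $r=\Omega(L)$ and $v>1$. So (a) holds.

If $t^{v-1}<\theta$, then $t^v\le\theta t$, and \eqref{eq:f} gives $c_j\ge n^{1-\theta t-o(1)}$. On the other hand, $J-j\le(1-t)\Lambda/s+3$, so
\[
Q^3w\Delta^{J-j}\le n^{\gamma+\theta-\theta t+o(1)}\le c_j .
\]
Moreover, $c_j\ge e^{-O(L)}f(i)$ by \eqref{eq:mass}. By \eqref{eq:mono}, each later share of a cell has $O(f(i))$ points, and the remaining later sets have at most $e^{O(L)}$ points in all. Since $J=e^{O(L)}$, we get $m_{j+1}\le Qc_j$ if $K'$ is large enough. So (c) holds, and Lemma~\ref{lem:embed} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\theta$ with $\alpha v/a<\theta<\zeta-\gamma$, and put $\Delta:=\lfloor e^{\alpha L}\rfloor$. By Lemma~\ref{lem:nn}(ii), w.h.p.\ $v\log\Delta\le\theta b\rho_1\le\theta b\rho_k$ for all the values of $k$ considered. Now apply case (I) of Proposition~\ref{prop:star}.
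\end{proof}

\subsection{Two obstructions}
The two terms in the definition of $\alpha_*$ have different sources. One comes from the diameter of the sample, and the other from the shape of the neighbourhood of a peak.

\begin{prop}\label{prop:tree}
Let $\Delta=\Delta_n\to\infty$ with $\Delta=n^{o(1)}$. W.h.p.\ there is a tree $H$ on $N$ vertices, with maximum degree at most $\Delta$ and at least $N/2$ leaves, such that $b\rho(H)\ge(1-o(1))v\log\Delta$.
\end{prop}

\begin{proof}
Take the first $N$ vertices, in breadth-first order, of the rooted tree in which each vertex has $\Delta-1$ children. This tree has at least $N/2$ leaves, and its diameter is at most
\[
2+\frac{2\log N}{\log(\Delta-1)}=(2+o(1))\frac{\log n}{\log\Delta}.
\]
All inner cells are occupied, so $\X$ has two points at distance $(2-o(1))\Lambda=(2-o(1))v\log n$. In a spanning copy of $H$, some edge on the path between them has length at least $(1-o(1))v\log\Delta$.
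\end{proof}

\begin{prop}\label{prop:clique}
Let $\kappa>\kappa_*$ and $k:=\lfloor e^{\kappa L}\rfloor$. W.h.p.\ some vertex of $G(\Pn,\rho_k)$ lies in no clique of size $k+1$.
\end{prop}

\begin{proof}
Let $r:=b\rho_k=(a+\kappa+o(1))L$, and let $x\in\X$ be a point whose $k$-th nearest neighbour is at distance $r$. Almost surely $x$ has degree exactly $k$ in $G(\X,r)$. Lemmas~\ref{lem:nn}(i) and~\ref{lem:good}(ii) give $h(x)=(a+o(1))L$. Since $\kappa>\kappa_*$, we can choose $\xi$ with
\[
\frac{a+\kappa}2<\xi<\sqrt{(a+\kappa)^2-a^2}.
\]
Let $e:=x/|x|$ and let $e'$ be a unit vector orthogonal to $e$. The two locations $(\Lambda-2\sqrt L)e\pm\xi Le'$ lie in inner cells, so there are points $y_\pm\in\X$ within distance $3$ of them. They satisfy
\[
|y_\pm-x|=\big(\sqrt{a^2+\xi^2}+o(1)\big)L<r,\qquad |y_+-y_-|=(2\xi+o(1))L>r .
\]
So the $k$ neighbours of $x$ do not form a clique.
\end{proof}

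\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
If $\alpha<\alpha_*$, apply Theorem~\ref{thm:main} with $\kappa=\alpha$, with $\gamma$ small and with $\zeta$ close to $1$. This is allowed because $2\kappa_*<a$. It gives $\rho(H)\le\rho_{\delta(H)}$ for all $H$ in the family, and the reverse inequality always holds.

If $\alpha>a/v$, take the tree of Proposition~\ref{prop:tree} with $\Delta=\lfloor e^{\alpha L}\rfloor$. It belongs to $\mathcal H_\alpha$, and w.h.p.\ $b\rho(H)\ge(\alpha v-o(1))L>b\rho_1$.

If $\alpha>\kappa_*$, choose $\kappa\in(\kappa_*,\alpha)$ and put $k:=\lfloor e^{\kappa L}\rfloor$. Let $H$ be a disjoint union of cliques on $N$ vertices in all, at most $k$ of size $k+2$ and the others of size $k+1$. Then $H\in\mathcal H_\alpha$ and $\delta(H)=k$. Every vertex of $H$ lies in a clique of size $k+1$, so w.h.p.\ $\rho(H)>\rho_k$ by Proposition~\ref{prop:clique}.
\end{proof}

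\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
Write $\Delta=\Delta_n$. For the upper bounds, let $r$ be $1+2\eps$ times the relevant denominator. Apply case (II) of Proposition~\ref{prop:star} with $\theta=1/(1+2\eps)$, with $\gamma$ small and with $\zeta$ close to $1$. For trees take $k=2$, and for general graphs take $k=\Delta$. In each case at least $N/2$ vertices have degree at most $k$.

For the first lower bound, use $T_n(\Delta)\ge\rho_1$ when $v\log\Delta\le aL$, and Proposition~\ref{prop:tree} otherwise. The second lower bound follows from the first when $(v-1)\log\Delta\ge aL$. In the remaining range, $\log\Delta=O(L)$. A disjoint union of cliques of sizes $\Delta$ and $\Delta+1$ on $N$ vertices has maximum degree and treewidth at most $\Delta$, so $T_n(\Delta,t_n)\ge\rho_{\Delta-1}$. Lemma~\ref{lem:nn}(ii) completes the proof.
\end{proof}

\section{Concentration Regime}

The cones also reduce the transport problem to one dimension. Within each cone we match mass from the outside inwards, which leaves all the discrepancy near the origin.

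\begin{proof}[Proof of Theorem~\ref{thm:transport}]
Let $\tilde\mu$ be the restriction of $\mu$ to $B(0,\Lambda)$, normalised to have mass $N$. For the upper bound, we must couple $\tilde\mu$ with the counting measure of $\X$. Since $\mu(B(0,\Lambda))=n-O(\Lambda^a)$, the normalising factor is $1+O(n^{-1/3})$.

Fix a cone $A$. Let $F(t)$, $M(t)$ and $\tilde F(t)$ be, respectively, the number of sample points, the $\mu$-mass and the $\tilde\mu$-mass of $\{x\in A:|x|\ge t\}$. Put $i_0:=\lfloor\Lambda-\sqrt L\rfloor$. By the Chernoff bound, w.h.p.\ $|F(i)-M(i)|\le L\sqrt{M(i)}$ for all cones and all integers $1\le i\le i_0$. As $M(\Lambda)=O(1)$, it follows that
\[
|F(i)-\tilde F(i)|\le L\sqrt{M(i)}+O(n^{-1/3})M(i)+O(1).
\]
The right side is $o(\mu(A_i))$, uniformly. Indeed, if $i\ge\Lambda/2$, then $M(i)=O(\mu(A_i))$ because $f$ decays exponentially beyond $\Lambda/2$, and $\mu(A_i)\ge e^{\sqrt L/2}$. If $i<\Lambda/2$, then $M(i)=O(\Lambda^d\mu(A_i))$ by \eqref{eq:mono} and \eqref{eq:mass}, and $\mu(A_i)\ge n^{1/2}$. Both $\tilde F(i-1)-\tilde F(i)$ and $\tilde F(i)-\tilde F(i+1)$ are $\Theta(\mu(A_i))$. Hence
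\begin{equation}\label{eq:interlace}
\tilde F(i+1)\le F(i)\le\tilde F(i-1)\qquad(1\le i\le i_0).
\end{equation}

In each cone, couple the two measures in decreasing order of norm until one of them is exhausted. By \eqref{eq:interlace} with $i=1$, all the unmatched mass lies in $B(0,2)$. Summed over the cones, the two unmatched measures have equal mass, and we couple them arbitrarily.

By \eqref{eq:interlace}, a sample point of $A_i$ with $i<i_0$ is coupled with points of $A$ whose norms lie in $[i-1,i+2]$. A sample point of the core is coupled with points of $B(0,2)$. By \eqref{eq:cone}, all these sample points move by at most $4$. The sample points of norm at least $i_0$ number at most $e^{(a+o(1))L}$, by Lemma~\ref{lem:good}. Each is coupled with points of its cone whose norms lie in $[i_0-1,\Lambda]$, so it moves by at most $(a+o(1))L$. Dividing by $b$ gives the upper bound and the last assertion of the theorem.

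For the lower bound, let $x$ be the highest point of $\X$, fix $0<\eta<1$, and let $D$ be the closed ball of radius $(a-\eta)L$ around $x$. All points of $D$ have height at least $\eta L/2$, so $\mu(D)=o(1)$. If $R\le R_n$, then $\nu^R(D/b)=0$. If $R>R_n$, then $\nu^R\le2\nu$, and so $\nu^R(D/b)\le2\mu(D)/n<1/N$. In either case, part of the atom of $\nu_n$ at $x/b$ must be coupled with points outside $D/b$. Thus w.h.p.\ $W_\infty(\nu_n,\nu^R)\ge(a-\eta)\tau_n$ for every $R>0$.
\end{proof}

\section{Conclusion}

Under superexponential decay, the radius $(d-1)\tau_n$ is the threshold for connectivity, for Hamiltonicity, for all spanning trees and planar graphs of bounded degree, and for transporting the sample onto its truncated law. For graphs of treewidth $n^{o(1)}$ with many vertices of minimum degree, the minimum degree gives the exact hitting radius up to the degree exponent $\alpha_*$, and fails to do so in general beyond it.

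Two questions remain open. For treewidth $n^\gamma$ with $\gamma>0$ fixed, we have not shown that the condition $\gamma+\alpha v/(d-1)<1$ is necessary; in particular, we do not know the optimal degree exponent for planar graphs. We have also not determined the exact hitting radius of graphs with few vertices of minimum degree. The peaks of the sample are far from one another, so the answer should then depend on the distances between those vertices as well as on their degrees.

\begin{thebibliography}{99}

\bibitem{AST} N.~Alon, P.~Seymour and R.~Thomas. A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.}, 3:801--808, 1990.

\bibitem{ADILS} M.~Anastos, S.~Diskin, D.~Ignasiak, L.~Lichev and Y.~Sha. Spanning trees of bounded degree in random geometric graphs. arXiv preprint, 2025.

\bibitem{BBSW} P.~Balister, B.~Bollob\'as, A.~Sarkar and M.~Walters. Connectivity of a Gaussian network. \emph{Int. J. Ad Hoc and Ubiquitous Computing}, 3:204--213, 2008.

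\bibitem{BBKMW} J.~Balogh, B.~Bollob\'as, M.~Krivelevich, T.~M\"uller and M.~Walters. Hamilton cycles in random geometric graphs. \emph{Ann. Appl. Probab.}, 21:1053--1072, 2011.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{ELMW} A.~Espuny D\'iaz, L.~Lichev, D.~Mitsche and A.~Wesolek. Sharp threshold for embedding balanced spanning trees in random geometric graphs. \emph{J. Graph Theory}, 107, 2024.

\bibitem{GS15} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. On the rate of convergence of empirical measures in $\infty$-transportation distance. \emph{Canad. J. Math.}, 67:1358--1383, 2015.

\bibitem{GS18} N.~Garc\'ia Trillos and D.~Slep\v{c}ev. A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.}, 45:239--281, 2018.

\bibitem{GI} B.~Gupta and S.~K. Iyer. Criticality of the exponential rate of decay for the largest nearest-neighbor link in random geometric graphs. \emph{Adv. Appl. Probab.}, 42, 2010. arXiv:math/0604599.

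\bibitem{HR} T.~Hsing and H.~Rootz\'en. Extremes on trees. \emph{Ann. Probab.}, 33:413--444, 2005.

\bibitem{K} H.-L. de Kergorlay. Which sampling densities are suitable for spectral clustering on unbounded domains? arXiv:2104.02147, 2021.

\bibitem{MPW} T.~M\"uller, X.~P\'erez-Gim\'enez and N.~Wormald. Disjoint Hamilton cycles in the random geometric graph. \emph{J. Graph Theory}, 68:299--322, 2011.

\bibitem{OA} T.~Owada and R.~J. Adler. Limit theorems for point processes under geometric constraints (and topological crackle). \emph{Ann. Probab.}, 45:2004--2055, 2017.

\bibitem{P98} M.~D. Penrose. Extremes for the minimal spanning tree on normally distributed points. \emph{Adv. Appl. Probab.}, 30:628--639, 1998.

\bibitem{P99} M.~D. Penrose. On $k$-connectivity for a geometric random graph. \emph{Random Structures Algorithms}, 15:145--164, 1999.

\bibitem{P03} M.~D. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.

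\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms}, 7:309--322, 1986.

\end{thebibliography}

\end{document}
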